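# Sharp Aggregation Error and Linear Speedup for Rotationally Aligned Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRot-LoRA rotates each client's low-rank factors toward a common reference before the server averages them. Its existing convergence bound contains an unresolved aggregation error, which is controlled only under hypotheses on the rotations themselves. These hypotheses can fail from the standard initialization, and the error of one round can then be of first order in the learning rate $\eta$. We remove them by showing that disagreement among the rotations consumes the imbalance $B^\top B-AA^\top$, which local training replenishes only at second order. For bounded factors and a fixed number of local steps, the squared errors of $T$ rounds therefore sum to $\mathcal O(\eta^2+\eta^4T)$, and both terms are necessary. We then prove an $\mathcal O(T^{-1/2})$ stationarity rate for every rotation strength, independent of the rank and conditioning of the factors. With bounded factors, $N$ clients and $K$ local steps, the leading term improves to $\mathcal O((NKT)^{-1/2})$. A polynomial guarantee holds even when nothing is assumed about the size of the adapters.

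## 1. Introduction

Low-rank adaptation (LoRA) fine-tunes a model by adding a trainable product $BA$ to frozen weights (Hu et al., 2022). Its small factors suit federated learning (McMahan et al., 2017), in which clients repeatedly exchange parameters with a server.

**Challenge of Factor-Wise Aggregation.** A server that averages the transmitted factors $\tilde B_i^t,\tilde A_i^t$ does not obtain the average client model. The difference in round $t$ is
$$E^t=\big(\operatorname{avg}_i\tilde B_i^t\big)\big(\operatorname{avg}_i\tilde A_i^t\big)-\operatorname{avg}_i\tilde B_i^t\tilde A_i^t,\qquad \operatorname{avg}_i=\frac1N\sum_{i=1}^N .$$
FedRot-LoRA (Zhang et al., 2026) addresses this error by transmitting $B_iR_i$ and $R_i^\top A_i$, where $R_i$ is a softened Procrustes rotation. Theorem 4.4 of that paper bounds the smallest expected squared factor gradient by
$$\frac{f(W^0)-f^*}{\eta T}+\frac{3L\eta^2+2}{2T\eta^3}\sum_t\mathbb E\|E^{t+1}\|_F^2+\mathcal O(\eta).\tag{1}$$

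**The Conditioning Problem.** The middle term of (1) must be bounded before (1) yields a rate. Theorem 4.8 of Zhang et al. bounds $E^t$ under three conditions on the trajectory (their Assumptions 4.5–4.7): a positive alignment gain, a lower bound on client drift, and rotations at most proportional to that drift. The last condition is delicate because Procrustes rotations are discontinuous at degenerate references, and LoRA starts from $B=0$. In addition, the proof of (1) expands the server update as one unrotated gradient step. Convergence with the rotations in place thus needs a new argument.

**Our Approach.** We bound the error over the whole trajectory. An average of distinct rotations is a contraction, and it shrinks the imbalance $D=B^\top B-AA^\top$. Procrustes optimality keeps one factor nearly fixed, so the other can move far only in directions where the factors are imbalanced. Each large error is therefore paid for by a decrease in the nuclear norm of $D$.

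We obtain three results.

- **A sharp error bound.** We bound $\sum_t\|E^t\|_*^2$ on every trajectory, without any of the three conditions, and give matching examples (Theorem 4.6 and Proposition 4.7).
- **Convergence with rotations.** We prove what is, to our knowledge, the first vanishing stationarity bound for FedRot-LoRA with its rotations and local steps included. Its leading term has linear speedup (Theorem 4.4 and Corollary 4.5).
- **Limits of round-by-round comparison.** With one local step, no rotation decreases the dispersion bound used by Zhang et al. The true error can move in either direction (Proposition 4.8).

## 2. Related Work

### 2.1 Convergence of LoRA

Mu and Klabjan (2026) analyze centralized LoRA gradient descent without bounded factors, and we use their stacked notation. Wang et al. (2026) improve the deterministic complexity to $\mathcal O(\varepsilon^{-4})$ and obtain $\mathcal O(\varepsilon^{-8})$ for a normalized momentum method under finite variance. Corollary 4.5(c) borrows their idea of controlling factor growth through the descent budget.

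Two other ingredients are classical. Gradient flow conserves the imbalance (Arora et al., 2018; Du et al., 2018), and gradients are orthogonal to rotation orbits (Journée et al., 2010).

### 2.2 Federated LoRA and Alignment

Earlier approaches fall into three groups. **(1) Restricted local updates.** FFA-LoRA freezes one factor (Sun et al., 2024). CFLoRA trains complementary channels and attains an $\mathcal O(T^{-1/2})$ rate (Ma et al., 2026). Both have $E^t=0$ by construction. **(2) Server-side refactorization.** FedPA-LoRA aggregates products (Jeon et al., 2026). FLoRG aggregates Gram matrices and then applies a Procrustes step (Meng et al., 2026); its bound depends on the smallest positive Gram eigenvalue along the trajectory. **(3) Alignment before averaging.** Besides FedRot-LoRA, this group includes distributed eigenspace methods (Charisopoulos et al., 2021; Li et al., 2021), whose references have orthonormal columns.

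Our results concern the third group when the reference may be arbitrarily ill-conditioned. The new ingredients are a dissipation inequality for the imbalance (Lemma A.3) and a localized Procrustes inequality (Lemma A.2(b)).

## 3. Methods

The clients minimize $f=\operatorname{avg}_i f_i$ over $W=W_0+BA$, where $B$ has $r$ columns. Write
$$X=B,\quad Y=A^\top,\quad Z=\begin{pmatrix}X\\Y\end{pmatrix},\quad D=X^\top X-Y^\top Y,\quad H(\Gamma)=\begin{pmatrix}0&\Gamma\\ \Gamma^\top&0\end{pmatrix}.$$
Let $F_i(Z)=f_i(W_0+XY^\top)$ and $F=\operatorname{avg}_iF_i$. Then $\nabla F_i(Z)=H(\nabla f_i(W))Z$, and $\|\nabla F\|^2$ is the stationarity measure in (1). Unmarked norms are Frobenius norms, and $\|\cdot\|_*$ is the nuclear norm.

**Local Training.** Round $t$ starts from $Z=Z^{t-1}$. Client $i$ uses stochastic gradients $\Gamma_{i,k}$ of $f_i$ to compute
$$Z_{i,0}=Z,\qquad Z_{i,k+1}=(I-\eta H(\Gamma_{i,k}))Z_{i,k},\qquad Z_i=Z_{i,K}.$$

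**Alternating Alignment and Soft Rotation.** In even rounds, the client computes
$$R_i^*\in\arg\min_{R\in SO(r)}\ \|X_iR-X\|^2+\mu\|R-I\|^2.\tag{2}$$
In odd rounds, $Y$ replaces $X$. For a strength $\lambda\in[0,1]$, let $R_i$ be a nearest point of $SO(r)$ to $(1-\lambda)I+\lambda R_i^*$, as in Appendix A.2 of Zhang et al. Ties are broken by any fixed measurable rule. The server sets
$$Z^t=\operatorname{avg}_iZ_iR_i .$$
FedRot-LoRA is the case $\mu=0$, and naive averaging is the case $\lambda=0$. Our upper bounds also allow any predetermined schedule for $\lambda$ and for the aligned factor.

**Optional Damping.** Taking $\mu>0$ adds $\mu I$ to the $r\times r$ correlation matrix, a familiar regularization of Procrustes problems (Andreella and Finos, 2022). It leaves communication and the order of computation unchanged. We use it only to improve a lower-order term.

**Motivating Example.** Let $r=N=2$, $K=1$, $\mu=0$ and $\eta<1/4$. Fix $Q\in\mathbb R^{d\times2}$ with orthonormal columns. Fix a bounded $C^2$ function $\psi$ with $|\psi'|,|\psi''|\le1$ and $\psi(w)=w$ on $[-1,1]$. Use exact gradients of
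$$f_i(W)=-2\gamma_i\,\psi\big(\tfrac12\langle W-W_0,QQ^\top\rangle\big),\qquad|\gamma_i|\le4.\tag{3}$$
At $(X,Y)=(xQ,yQ)$ with $|xy|\le1$, the local step gives $x_i=x+\eta\gamma_iy$ and $y_i=y+\eta\gamma_ix$. For $\lambda>1/2$, we have $R_i=I$ if the aligned coordinate keeps its sign, and $R_i=-I$ if the sign flips.

Take $(\gamma_1,\gamma_2)=(4,-2)$ and start from $(x,y)=(0,1)$. The first round leads to $(\eta,1)$. Now suppose that the aligned coordinate is $\eta v$ and the other is $v\in(0,1]$. Listed in this order, the two clients' coordinates become
$$(5\eta v,\ (1+4\eta^2)v)\qquad\text{and}\qquad(-\eta v,\ (1-2\eta^2)v).$$
Thus $R_1=I$ and $R_2=-I$. The server obtains $(3\eta v,3\eta^2v)$, with error
$$E^t=-2\eta(1+\eta^2)v^2\,QQ^\top.\tag{4}$$
The next round repeats this pattern with the factors exchanged and $v$ replaced by $3\eta v$.

In round 2 the error has order $\eta$, whereas naive averaging would incur only $-9\eta^3QQ^\top$. For the second client, the ratio of $\|R_2^*-I\|$ to the drift of the aligned factor is $1/(\eta v)\to\infty$. Hence no constant in Assumption 4.7 of Zhang et al. works for all rounds. However, round 2 also removes almost all of the imbalance, and later errors are small. The analysis below turns this observation into a general bound.

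## 4. Theoretical Analysis

We first state the convergence results and then the error bound. Proofs are in Appendix A.

### 4.1 Convergence Analysis

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 4.2 (Bounded Gradients).** Clients sample independently. Given the past, $\Gamma_{i,k}$ is unbiased for $\nabla f_i$ at the current local weights and has variance at most $\sigma^2$. Moreover, $\|\Gamma_{i,k}\|\le G$ almost surely. We take $\sigma\le G$ without loss of generality.

**Assumption 4.3 (Bounded Updates; used only where stated).** In every round, the local factors satisfy $\|B_iA_i\|_*\le\tau$.

Smoothness of the individual $f_i$ is needed for local steps; for $K=1$, only $\nabla f$ must be Lipschitz. Assumption 4.2 concerns gradients in $W$ and places no uniform bound on factor gradients. Assumption 4.3 follows from the condition $\|B_i\|\|A_i\|\le\tau$ of Zhang et al. Throughout, set
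$$h=2\eta KG,\qquad \Delta_f=F(Z^0)-f^*.$$

**Theorem 4.4 (Convergence).** *Let Assumptions 4.1 and 4.2 hold. Fix $\rho>0$ with $\rho\ge\|Z^0\|^2$, set $\beta=G+L\rho$, and suppose that $\eta K\beta\le1/100$. Let $T_\rho$ be the smaller of $T$ and the first $t$ with $\|Z^t\|^2>\rho$. For every $\lambda\in[0,1]$,*
$$\frac1T\,\mathbb E\sum_{t=0}^{T_\rho-1}\|\nabla F(Z^t)\|^2\le C_0\left[\frac{\Delta_f}{\eta KT}+\frac{\eta\beta\rho\sigma^2}{N}+\beta^2\rho h^2+q\left(\frac{G\|D^0\|_*}{\eta KT}+G^2\rho h\right)\right].\tag{5}$$
*Here $C_0$ is an absolute constant, $q=h^{1/(4r+1)}$ if $\mu=0$, and $q=h(1+\rho/\mu)$ if $\mu>0$.*

**Corollary 4.5 (Rates).** *Let Assumptions 4.1 and 4.2 hold, and write $\mathcal G_T=T^{-1}\sum_{t<T}\mathbb E\|\nabla F(Z^t)\|^2$. For every $\lambda\in[0,1]$, FedRot-LoRA satisfies the following.*

*(a) Under Assumption 4.3, take $\rho=4\tau+2\|Z^0\|^2$ and $\eta=1/(100K\beta\sqrt T)$. For all $T\ge1$, with an absolute implied constant,*
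$$\mathcal G_T=\mathcal O\!\left(\frac{\beta(\Delta_f+G\rho)}{\sqrt T}\right).$$

*(b) Suppose that $\|Z^t\|^2\le\rho$ almost surely and that $\sigma,\Delta_f>0$. Take $\eta=\sqrt{N\Delta_f/(\beta\rho\sigma^2KT)}$. Once $\eta K\beta\le1/100$,*
$$\mathcal G_T\le2C_0\,\sigma\sqrt{\frac{\beta\rho\Delta_f}{NKT}}+\mathcal O\!\left(\Big(\frac{NK}{T}\Big)^{\frac12+\frac1{8r+2}}\right).$$
*With damping $\mu=\rho$, the remainder is $\mathcal O(NK/T)$. The implied constants depend only on $G,L,\rho,\sigma,\Delta_f$.*

*(c) Assume no bound on the factors or their products. Fix $p,\varepsilon\in(0,1)$, and draw $\hat t$ uniformly from $\{0,\dots,T-1\}$, independently of the run. There are $\eta,K,T$ with*
$$T=\mathcal O(\varepsilon^{-6}),\qquad KT=\mathcal O(\varepsilon^{-8}/N+\varepsilon^{-6})$$
*such that $\|\nabla F(Z^{\hat t})\|\le\varepsilon$ with probability at least $1-p$. The implied constants depend only on $G,L,\Delta_f,\|Z^0\|,p$.*

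*Interpretation.* The first three terms of (5) form the usual local SGD bound (Yu et al., 2019). The entire cost of rotation carries the factor $q$, which vanishes with the learning rate. Part (a) replaces (1) by an explicit rate. Part (b) shows that the leading term is that of parallel SGD, even when the references are singular. Part (c) divides the $\varepsilon^{-8}$ sample cost of Wang et al. among the clients, although our noise assumption is stronger than theirs.

Without damping, the speedup in (b) is an asymptotic statement: the leading term dominates once $T$ is of order $(NK)^{8r+3}$. With damping, order $(NK)^3$ suffices, as in Yu et al.

### 4.2 Imbalance Yields a Sharp Error Bound

**Theorem 4.6 (Error Bound).** *Suppose only that $\|\Gamma_{i,k}\|\le G$ and $h\le1/2$. Let $\rho=\max_{t<T}\|Z^t\|^2$. For all $\lambda\in[0,1]$ and $\mu\ge0$, every trajectory satisfies*
$$\sum_{t=1}^T\|E^t\|_*^2\ \le\ 4h^2\rho\,\|D^0\|_*+66\,h^4\rho^2\,T.\tag{6}$$
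*Under Assumption 4.3, we also have $\rho\le(2\tau+\|Z^0\|^2)e^{16h^2T}$.*

**Proposition 4.7 (Sharpness).** *Let $0<h\le1/2$, $T\ge2$, $\lambda>1/2$ and $\mu=0$. There is an instance satisfying Assumptions 4.1 and 4.2, with $r=N=2$, $K=1$ and $\rho,\|D^0\|_*\le4$, for which*
$$\sum_{t=1}^T\|E^t\|^2\ge\frac{h^2+h^4T}{64}.$$

*Interpretation.* For factors of bounded size, the worst-case accumulated squared error is $\Theta(h^2+h^4T)$. By (4), a uniform bound on single rounds could give no better than $\mathcal O(h^2T)$. For $K=1$, substituting that estimate into (1) would leave a term of order $1/\eta$. Substituting (6) leaves $\mathcal O(1/(\eta T)+\eta)$.

The next result explains why we do not seek a strict gain over naive averaging in each round.

**Proposition 4.8 (One Local Step).** *Let $K=1$ and $\eta\|\Gamma_{i,0}\|_{\rm op}\le1$. Then $\|Z_iR-Z\|\ge\|Z_i-Z\|$ for every orthogonal $R$. Hard alignment can nevertheless reduce the true error from order $\eta^2$ to zero. It can also raise the error from order $\eta^3$ to order $\eta$.*

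*Interpretation.* The quantity $\operatorname{avg}_i\|Z_iR_i-Z\|^2$ is exactly the aligned upper bound in Theorem 4.8 of Zhang et al. In the one-step model used in their proof, that theorem therefore cannot apply with a positive gain when $\eta G\le1$. This does not conflict with their experiments, which use long local training.

## 5. Conclusion

The imbalance of the LoRA factors limits the total disagreement among client rotations. This gives a sharp aggregation error bound and convergence rates for FedRot-LoRA with no conditioning assumption.

The results have three limitations. They require $\eta KG$ to be small and do not show that rotation converges faster than naive averaging. They concern factor stationarity, which permits convergence to a saddle: in the motivating example, $Z^t\to0$ although $\nabla f(W_0)\ne0$. Finally, we do not know whether the rank dependence of the undamped remainder in Corollary 4.5(b) is necessary.

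## References

- Andreella, A. and Finos, L. Procrustes analysis for high-dimensional data. *Psychometrika*, 2022.
- Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.
- Charisopoulos, V., Benson, A. R., and Damle, A. Communication-efficient distributed eigenspace estimation. *SIAM J. Math. Data Sci.*, 2021.
- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- Hu, E. J. et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- Jeon, J. et al. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381, 2026.
- Journée, M., Bach, F., Absil, P.-A., and Sepulchre, R. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
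- Li, X., Wang, S., Chen, K., and Zhang, Z. Communication-efficient distributed SVD via local power iterations. *ICML*, 2021.
- Ma, Y., Chen, Q., Fang, Z., Chen, X., and Fang, Y. CFLoRA: Federated fine-tuning of LLMs with complementary factors for error-free aggregation. arXiv:2609.33147, 2026.
- McMahan, B. et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Meng, C., Tang, M., and Wong, V. W. S. FLoRG: Federated fine-tuning with low-rank Gram matrices and Procrustes alignment. arXiv:2602.17095, 2026.
- Mu, S. and Klabjan, D. On the convergence rate of LoRA gradient descent. *ICML*, 2026.
- Powers, R. T. and Størmer, E. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
- Sun, Y., Li, Z., Li, Y., and Ding, B. Improving LoRA in privacy-preserving federated learning. *ICLR*, 2024.
- Wang, R., Liu, C., and Lui, J. C. S. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
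- Yu, H., Yang, S., and Zhu, S. Parallel restarted SGD with faster convergence and less communication. *AAAI*, 2019.
- Zhang, H., Kim, D., Cha, S., and Vikalo, H. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. *ICML*, 2026. arXiv:2602.23638.

## Appendix A. Proofs

Consider one round from $Z$ to $Z^+$, with $h\le1/2$. Transposing the weights exchanges $X$ and $Y$ and negates $D$, so we may assume that $X$ is the aligned factor. Put $\Delta_i=X_i-X$ and $J=\operatorname{diag}(I,-I)$, so that $D=Z^\top JZ$. Bars denote client averages; in particular, $\bar Z=\operatorname{avg}_iZ_i$ is the unrotated average. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants.

### A.1 Three Lemmas

**Lemma A.1 (Local Training Is Multiplicative).** *We have $Z_{i,k}=\Phi_{i,k}Z$ with $\|\Phi_{i,k}-I\|\le h$. The matrix $\Phi_i=\Phi_{i,K}$ satisfies $\|\Phi_i^\top J\Phi_i-J\|_{\rm op}\le h^2$.*

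*Proof.* Drop the index $i$, and let $H_k=H(\Gamma_k)$, $\Phi_0=I$ and $\Phi_{k+1}=(I-\eta H_k)\Phi_k$. Since $\|H_k\|_{\rm op}\le G$ and $\|H_k\|\le\sqrt2G$,
$$\|\Phi_k\|_{\rm op}\le e^{1/4},\qquad\|\Phi_k-I\|\le\sqrt2e^{1/4}\eta KG\le h.$$
The relation $JH_k=-H_kJ$ gives
$$\Phi_{k+1}^\top J\Phi_{k+1}-\Phi_k^\top J\Phi_k=\eta^2\Phi_k^\top H_kJH_k\Phi_k .$$
The operator norms of these increments sum to at most $e^{1/2}K\eta^2G^2\le h^2$. ∎

**Lemma A.2 (Soft Procrustes Inequalities).** *Suppose that $\|\Delta_i\|\le\delta$.*

*(a) For $R\in\{R_i,R_i^*\}$, we have $\|X_iR-X\|^2+\mu\|R-I\|^2\le\delta^2$ and $\|X(R-I)\|\le2\delta$.*

*(b) Let $\mu=0$ and $b>0$. Let $\Pi$ be a spectral projector of $X^\top X$ with $\|X\Pi\|_{\rm op}\le a$ and $X^\top X\succeq b^2\Pi^\perp$, where $\Pi^\perp=I-\Pi$. Then*
$$\|X\Pi(R_i-I)\|^2\le2\langle X\Pi,\Delta_i(R_i-I)\rangle+\frac{4a\delta^2}{b}+\frac{\delta^4}{b^2}.\tag{7}$$

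*Proof.* The case $r=1$ is immediate, so let $r\ge2$. Put $M=X^\top X_i+\mu I$ and $S=MR_i^*$. By (2), $\operatorname{tr}(SR)\le\operatorname{tr}S$ for every $R\in SO(r)$. Differentiating at $R=I$ shows that $S$ is symmetric. Taking $R=I-2P$ shows that
$$\operatorname{tr}(SP)\ge0\quad\text{for every rank-two orthogonal projector }P.\tag{8}$$
For a symmetric matrix, (8) holds exactly when every pair of eigenvalues has nonnegative sum.

Decompose $\mathbb R^r$ into orthogonal invariant planes of $R_i^*$, with projectors $P_j$, and at most one fixed line. Orient the planes so that their rotation angles $\theta_j$ lie in $[0,\pi]$. By the polar decomposition, $R_i$ fixes the line and rotates plane $j$ by
$$\varphi_j=\arg(1-\lambda+\lambda e^{\mathrm i\theta_j})\in[0,\theta_j].$$
The only degenerate case is $\lambda=1/2$ and $\theta_j=\pi$. There $R_i$ is an arbitrary rotation of the $(-1)$-eigenspace of $R_i^*$. Choosing the planes in that eigenspace to be invariant under $R_i$, and orienting them suitably, again gives $\varphi_j\in[0,\theta_j]$.

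Thus $R_i$ and $R_i^*$ commute. The symmetric part of $\Lambda=R_i^{*\top}(R_i-I)$ is
$$\sum_jk_jP_j,\qquad k_j=\cos(\theta_j-\varphi_j)-\cos\theta_j\in[0,\,1-\cos\theta_j].\tag{9}$$

(a) By (8) and (9), $\operatorname{tr}(M(R_i-I))=\operatorname{tr}(S\Lambda)\ge0$. So the objective (2) is no larger at $R_i$ than at $I$, and the same holds at $R_i^*$. This is the first claim. The second follows from $X(R-I)=(X_iR-X)-\Delta_iR$.

(b) Write $S=X^\top X+X^\top\xi$, where $\xi=X_iR_i^*-X$ has norm at most $\delta$. Completing the square gives $S\succeq-\nu I$ with $\nu=\delta^2/4$. By (a),
$$\|\Pi^\perp(R-I)\|\le2\delta/b\qquad\text{for }R\in\{R_i,R_i^*\}.\tag{10}$$
Since $\Pi S\Pi^\perp=\Pi X^\top\xi\Pi^\perp$ and $\Lambda=(R_i-I)R_i^{*\top}$,
$$|\operatorname{tr}(\Pi S\Pi^\perp\Lambda)|\le a\delta\cdot2\delta/b.$$

The eigenvalues of the compression of $S$ to the range of $\Pi$ are at least $-\nu$. By (8), any two of them have nonnegative sum. Hence $\Pi S\Pi+\nu\Pi^\perp$ also satisfies (8). Using (9) and then (10),
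$$\operatorname{tr}(\Pi S\Pi\Lambda)\ge-\nu\operatorname{tr}\big(\Pi^\perp(I-R_i^*)\big)=-\frac\nu2\|\Pi^\perp(R_i^*-I)\|^2\ge-\frac{\delta^4}{2b^2}.$$
Inequality (7) follows from these two estimates and the identity
$$\operatorname{tr}(\Pi S\Lambda)=\operatorname{tr}\big(\Pi X^\top X_i(R_i-I)\big)=-\tfrac12\|X\Pi(R_i-I)\|^2+\langle X\Pi,\Delta_i(R_i-I)\rangle.\qquad∎$$

To measure disagreement among the rotations, define
$$V_i=R_i-\bar R,\qquad C=\operatorname{avg}_iV_iV_i^\top=I-\bar R\bar R^\top,\qquad c^2=\operatorname{avg}_i\|ZV_i\|^2.$$
Then $0\preceq C\preceq I$ and $c\le\|Z\|$. A mean minimizes average squared distance, so Lemmas A.1 and A.2(a) give
$$\operatorname{avg}_i\|XV_i\|^2\le\operatorname{avg}_i\|X(R_i-I)\|^2\le4h^2\|Z\|^2.\tag{11}$$
Because the $V_i$ average to zero,
$$Z^+=\bar Z\bar R+U,\qquad U=\operatorname{avg}_i(\Phi_i-I)ZV_i,\qquad\|U\|\le hc.\tag{12}$$

**Lemma A.3 (Dissipation of Imbalance).** *In every round,*
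$$\|D^+\|_*+\tfrac12c^2\le\|D\|_*+16h^2\|Z\|^2.$$

*Proof.* Put $z=\|Z\|$. Lemma A.1 and the identity
$$\bar\Phi^\top J\bar\Phi=\operatorname{avg}_i\Phi_i^\top J\Phi_i-\operatorname{avg}_i(\Phi_i-\bar\Phi)^\top J(\Phi_i-\bar\Phi)$$
give $\|\bar\Phi^\top J\bar\Phi-J\|_{\rm op}\le2h^2$. Expand $D^+=Z^{+\top}JZ^+$ using (12), with $\bar Z=\bar\Phi Z$ and $\|\bar Z\|\le3z/2$. This yields
$$\|D^+\|_*\le\|\bar R^\top D\bar R\|_*+2h^2z^2+3hzc+h^2c^2.$$
Splitting $D$ into its positive and negative parts shows that
$$\|\bar R^\top D\bar R\|_*\le\operatorname{tr}(\bar R^\top|D|\bar R)=\|D\|_*-\operatorname{tr}(|D|C).$$
By (11),
$$\operatorname{tr}(|D|C)\ge-\operatorname{tr}(DC)=c^2-2\operatorname{avg}_i\|XV_i\|^2\ge c^2-8h^2z^2.$$
Finally, use $3hzc\le\frac12c^2+\frac92h^2z^2$ and $c\le z$. ∎

Write $c_t$ for the value of $c$ in round $t$. If $\|Z^t\|^2\le\rho$ for all $t<n$, then summing Lemma A.3 gives
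$$\sum_{t=1}^{n}c_t^2\le2\|D^0\|_*+32h^2\rho\,n.\tag{13}$$

### A.2 Proof of Theorem 4.4

Condition on the history before a round with $\|Z\|^2\le\rho$. Expectations in Steps 1–3 are conditional. Put
$$s=\eta K,\quad\delta=h\sqrt\rho,\quad\Gamma=\nabla f(W_0+XY^\top),\quad g=\|\nabla F(Z)\|,\quad\hat c^2=\mathbb Ec^2.$$
We will use $h=2sG\le q$ and $g^2=\|\Gamma Y\|^2+\|\Gamma^\top X\|^2$.

**Step 1: The unrotated average.** On the ball of radius $2\sqrt\rho$, each $\nabla F_i$ is Lipschitz with constant $G+8L\rho\le8\beta$. All local iterates, and $\bar Z$, lie in this ball and within $\delta$ of $Z$. Therefore
$$\bar Z-Z=-s\nabla F(Z)+\mathsf b+\mathsf n,\qquad\|\mathsf b\|\le8s\beta\delta,$$
where
$$\mathsf n=-\eta\operatorname{avg}_i\sum_k\big(H(\Gamma_{i,k})Z_{i,k}-\nabla F_i(Z_{i,k})\big).$$
The summands are martingale differences, so $\mathbb E\mathsf n=0$ and $\mathbb E\|\mathsf n\|^2\le4s\eta\rho\sigma^2/N$. In particular,
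$$\|\mathbb E\bar Z-Z\|\le sg+8s\beta\delta.\tag{14}$$
Smoothness gives
$$\mathbb EF(\bar Z)\le F(Z)-sg^2+8s\beta\delta g+12\beta\big(s^2g^2+64s^2\beta^2\delta^2+\mathbb E\|\mathsf n\|^2\big).$$
By Young's inequality and $s\beta\le1/100$,
$$\mathbb EF(\bar Z)\le F(Z)-\tfrac34sg^2+\mathcal O\big(s\beta^2\delta^2+s\eta\beta\rho\sigma^2/N\big).\tag{15}$$

**Step 2: The effect of rotation.** Let $\Theta=X^+Y^{+\top}-\bar X\bar Y^\top$, and let $U_X,U_Y$ be the blocks of $U$. By (12),
$$\Theta=-\bar XC\bar Y^\top+U_X\bar R^\top\bar Y^\top+\bar X\bar RU_Y^\top+U_XU_Y^\top.$$
Lemma A.1 gives $\|(\bar Z-Z)V_i\|\le h\|ZV_i\|$ and $\|\bar Z-Z\|\le\delta$. Replacing $\bar X,\bar Y$ by $X,Y$ therefore gives
$$\Theta=-XCY^\top+U_X\bar R^\top Y^\top+X\bar RU_Y^\top+\Theta',\qquad\|\Theta'\|\lesssim hc(c+\delta).$$
By (11), $\|XCY^\top\|\le2\delta c$, and hence $\|\Theta\|\lesssim\delta c\le h\rho$. Also $\|\bar X\bar Y^\top-XY^\top\|\lesssim h\rho$. Smoothness of $f$ now yields
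$$F(Z^+)-F(\bar Z)\le\langle\Gamma,\Theta\rangle+\mathcal O(L\rho h\delta c)\le|\langle\Gamma,XCY^\top\rangle|+\mathcal O\big(hc(g+Gc+\beta\delta)\big).$$
Here each term linear in $U$ has inner product at most $g\|U\|$ with $\Gamma$. Using $h=2sG$, $sG^2\le qG$ and Young's inequality,
$$\mathbb E[F(Z^+)-F(\bar Z)]\le\mathbb E|\langle\Gamma,XCY^\top\rangle|+\tfrac18sg^2+\mathcal O(s\beta^2\delta^2+qG\hat c^2).\tag{16}$$

**Step 3: The contraction term.** We claim that
$$\mathbb E|\langle\Gamma,XCY^\top\rangle|\lesssim\sqrt{hq}\,g\hat c+sG\hat c\,(g+\beta\delta)+qG(\delta^2+\hat c^2).\tag{17}$$
If $N=1$, then $C=0$, so assume $N\ge2$.

If $\mu>0$, Lemma A.2(a) gives $\operatorname{avg}_i\|V_i\|^2\le\delta^2/\mu\le hq$. Then (17) follows from Cauchy–Schwarz applied to
$$\langle\Gamma,XCY^\top\rangle=\operatorname{avg}_i\langle\Gamma^\top XV_i,YV_i\rangle.$$

Now let $\mu=0$, so that $q^{4r+1}=h$ and $q<1$. Among the $r+1$ disjoint intervals
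$$(q^{2j+2}\sqrt\rho,\ q^{2j}\sqrt\rho),\qquad0\le j\le r,$$
at least one contains no singular value of $X$. Call the first such interval $(a,b)$. Let $\Pi$ be the spectral projector of $X^\top X$ for eigenvalues at most $a^2$. These objects are determined before the round, and
$$a/b=q^2,\qquad ah\le q^2\delta,\qquad\delta^2/b^2\le h^2q^{-4r}=hq\le q^2.\tag{18}$$

*Large singular values.* By (10) and (18), $\operatorname{avg}_i\|\Pi^\perp V_i\|^2\le4hq$. Therefore
$$|\langle\Gamma,X\Pi^\perp CY^\top\rangle|=\big|\operatorname{avg}_i\langle\Gamma^\top X\Pi^\perp V_i,YV_i\rangle\big|\le2\sqrt{hq}\,gc.\tag{19}$$

*Small singular values.* Let $w^2=\mathbb E\operatorname{avg}_i\|X\Pi(R_i-I)\|^2$. Since $\mathbb E\operatorname{avg}_i\|X\Pi V_i\|^2\le w^2$, Cauchy–Schwarz gives
$$\mathbb E|\langle\Gamma,X\Pi CY^\top\rangle|\le Gw\hat c.\tag{20}$$

To bound $w$, center the rotations at the deterministic matrix $R^\circ=\mathbb E\bar R$. Put $v^2=\mathbb E\operatorname{avg}_i\|Z(R_i-R^\circ)\|^2$. The $R_i$ are conditionally independent, so
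$$v^2=\hat c^2+\mathbb E\|Z(\bar R-R^\circ)\|^2=\hat c^2+\frac1{N^2}\sum_i\mathbb E\|Z(R_i-\mathbb ER_i)\|^2\le\hat c^2+\frac{v^2}N.$$
Thus $v^2\le2\hat c^2$.

In the inner product in (7), split $R_i-I=(R_i-R^\circ)+(R^\circ-I)$. The matrix $\Delta_i$ is a block of rows of $(\Phi_i-I)Z$. Hence the first part satisfies
$$\langle X\Pi,\Delta_i(R_i-R^\circ)\rangle\le a\|\Delta_i(R_i-R^\circ)\|_*\le ah\|Z(R_i-R^\circ)\|.$$
For the second part, the identity $(R_i-I)^\top=-(R_i-I)R_i^\top$ and Jensen's inequality give $\|X\Pi(R^\circ-I)^\top\|\le w$. Therefore
$$\mathbb E\operatorname{avg}_i\langle X\Pi,\Delta_i(R^\circ-I)\rangle=\langle X\Pi(R^\circ-I)^\top,\mathbb E\bar X-X\rangle\le w\|\mathbb E\bar Z-Z\|.$$
Averaging (7), taking expectations and using (18), we obtain
$$w^2\le2w\|\mathbb E\bar Z-Z\|+2\sqrt2\,q^2\delta\hat c+5q^2\delta^2.$$
With (14), this gives $w\lesssim sg+s\beta\delta+q(\delta+\hat c)$. Combining this estimate with (19) and (20) proves (17).

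**Step 4: Summation.** Since $\sqrt{hq}=\sqrt{2sqG}$ and $sG^2\le qG$, Young's inequality turns (17) into
$$\mathbb E|\langle\Gamma,XCY^\top\rangle|\le\tfrac18sg^2+\mathcal O\big(s\beta^2\delta^2+qG(\delta^2+\hat c^2)\big).$$
Together with (15) and (16), this gives
$$\mathbb EF(Z^+)\le F(Z)-\tfrac12sg^2+\mathcal O\big(s\eta\beta\rho\sigma^2/N+s\beta^2\delta^2+qG(\delta^2+\mathbb Ec^2)\big).$$

The event $\{t<T_\rho\}$ is determined by the history up to $Z^t$. Apply the last inequality at $Z=Z^t$, multiply by the indicator of this event, take expectations and sum over $t<T$. All terms are integrable because $\|Z^t\|\le(1+h)^t\|Z^0\|$. The function values telescope to at most $\Delta_f$, and (13) applies on every trajectory with $n=T_\rho$. Dividing by $sT/2$ and using $G\delta^2/s=2G^2\rho h$ proves (5). ∎

### A.3 Proof of Theorem 4.6

The error of a round is a covariance:
$$E=-\operatorname{avg}_i(X_iR_i-X^+)(Y_iR_i-Y^+)^\top.$$
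Put $z=\|Z\|$. A mean minimizes average squared distance, so Lemmas A.1 and A.2(a) give
$$\operatorname{avg}_i\|X_iR_i-X^+\|^2\le\operatorname{avg}_i\|X_iR_i-X\|^2\le h^2z^2,$$
$$\operatorname{avg}_i\|Y_iR_i-Y^+\|^2\le\operatorname{avg}_i\|Y_iR_i-Y\bar R\|^2\le(c+hz)^2.$$
By Cauchy–Schwarz, $\|E\|_*\le hz(c+hz)$. Hence $\|E^t\|_*^2\le2h^2\rho(c_t^2+h^2\rho)$. Summing and applying (13) proves (6).

For the last assertion, we use the inequality of Powers and Størmer (1970): positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|^2\le\|P-Q\|_*$. Take $P=X_i^\top X_i$ and $Q=Y_i^\top Y_i$. The polar decompositions of $X_i$ and $Y_i$ give
$$\operatorname{tr}(P^{1/2}Q^{1/2})\le\|P^{1/2}Q^{1/2}\|_*=\|X_iY_i^\top\|_*\le\tau.$$
With Lemma A.1, it follows that
$$\|Z_i\|^2\le2\tau+\|Z_i^\top JZ_i\|_*\le2\tau+\|D\|_*+h^2\|Z\|^2.$$
Now use $\|Z^+\|^2\le\operatorname{avg}_i\|Z_i\|^2$, Lemma A.3 and $\|D^0\|_*\le\|Z^0\|^2$ to obtain
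$$\|Z^t\|^2\le2\tau+\|Z^0\|^2+16h^2\sum_{j<t}\|Z^j\|^2.$$
Induction gives $\|Z^t\|^2\le(2\tau+\|Z^0\|^2)(1+16h^2)^t$. ∎

### A.4 Proof of Corollary 4.5

(a) Here $h\le1/(50\sqrt T)$, so $e^{16h^2T}<2$ and Theorem 4.6 gives $T_\rho=T$. Substitute $\eta$ into (5), using $q\le1$, $\sigma\le G\le\beta$ and $\|D^0\|_*\le\rho$.

(b) Again $T_\rho=T$. Each of the first two terms in the bracket of (5) equals $\sigma\sqrt{\beta\rho\Delta_f/(NKT)}$. The quantity $h$ is proportional to $\sqrt{NK/T}$. Since $h\le q$ and $1/(\eta KT)$ is proportional to $h/(NK)$, the remaining terms are at most a constant times $qh$. This is $h^{1+1/(4r+1)}$ for $\mu=0$ and $2h^2$ for $\mu=\rho$.

(c) Let $\mathcal B$ be the left side of (5), and let $s=\eta K$. For a round that starts with $\|Z\|^2\le\rho$, (14) gives the conditional bound
$$\mathbb E\|Z^+\|^2\le\|Z\|^2+2\langle Z,\mathbb E\bar Z-Z\rangle+h^2\rho\le\|Z\|^2+2s\sqrt\rho\,g+18s\beta h\rho.$$
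Sum up to $T_\rho$, apply Cauchy–Schwarz to the gradient terms, and apply Markov's inequality to $\|Z^{T_\rho}\|^2$. This gives
$$\Pr(T_\rho<T)\le\frac{\|Z^0\|^2}{\rho}+2sT\sqrt{\frac{\mathcal B}{\rho}}+18sT\beta h.\tag{21}$$

For constants $c_1\ge1$, $c_2>\|Z^0\|^2$ and $0<c_3\le1$, choose
$$\rho=c_2\varepsilon^{-2},\quad s=c_3\varepsilon^4,\quad K=\lceil1/(N\varepsilon^2)\rceil,\quad\eta=s/K,\quad T=\lceil c_1\varepsilon^{-2}/s\rceil.$$
Then
$$c_1\le\varepsilon^2sT\le2c_1,\qquad\beta\le(G+Lc_2)\varepsilon^{-2},\qquad\eta/N\le c_3\varepsilon^6.$$
For small $c_3$, the step condition of Theorem 4.4 holds. Using $q\le1$ in (5),
$$\mathcal B\le\left(\frac{C_0(\Delta_f+G\|Z^0\|^2)}{c_1}+C'c_3\right)\varepsilon^2,$$
where $C'$ depends only on $G,L,c_2$.

First choose $c_1$ so that the first term in parentheses is at most $p/4$. Next choose $c_2$ so that $\|Z^0\|^2/c_2+4c_1/\sqrt{c_2}\le p/4$. Finally choose $c_3$ small enough that the step condition holds, $C'c_3\le p/4$, and $72c_1c_3G(G+Lc_2)\le p/4$.

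Then $\mathcal B\le p\varepsilon^2/2$, and (21) is at most $p/2$. Hence
$$\Pr\big(\|\nabla F(Z^{\hat t})\|>\varepsilon\big)\le\Pr(T_\rho<T)+\mathcal B/\varepsilon^2\le p.$$
The stated orders of $T$ and $KT$ follow from their definitions. ∎

### A.5 Proofs of Propositions 4.7 and 4.8

*Proof of Proposition 4.7.* The losses (3) satisfy the assumptions with $L=4$, $G=4\sqrt2$ and $\sigma=0$. Thus $\eta^2=h^2/128$.

In the motivating example, $\|D^0\|_*=2$ and $\rho=2(1+\eta^2)$. By (4), the squared error in round 2 is at least $8\eta^2=h^2/16$.

For a second instance, take $(\gamma_1,\gamma_2)=(4,-4)$ and $(x,y)=(1,1)$. Then $x_i=y_i=1\pm4\eta>0$, so both rotations are $I$ and the global factors never move. Here $\rho=4$, $D^0=0$ and $E^t=-16\eta^2QQ^\top$ in every round. The total squared error is $h^4T/32$.

The larger of the two totals is at least $(h^2+h^4T)/64$. ∎

*Proof of Proposition 4.8.* The matrix $M=Z^\top Z_i=Z^\top(I-\eta H(\Gamma_{i,0}))Z$ is symmetric and positive semidefinite. Therefore
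$$\|Z_iR-Z\|^2-\|Z_i-Z\|^2=2\operatorname{tr}(M(I-R))\ge0.$$

For the decrease in error, let $X=Y=Q$ with $Q$ as in Section 3, and let $\Omega$ be the planar rotation by $\pi/2$. Give two clients the gradients $\pm Q\Omega Q^\top$. Their local factors are $Q(I\mp\eta\Omega)$ and $Q(I\pm\eta\Omega)$, so naive averaging has error $\eta^2QQ^\top$. Hard alignment sends the aligned factor of both clients to $\sqrt{1+\eta^2}\,Q$, and the covariance defining the error vanishes.

The increase in error occurs in round 2 of the motivating example. ∎
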